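# NeutralMix: Low-Distortion Concept Erasure Against Every Time-Bounded Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept erasure edits a representation so that a chosen attribute can no longer be predicted from it. The linear case has a closed-form solution. The nonlinear case has been conjectured to be intractable unless the data-generating process is known in detail. We show that it is tractable once the adversary's running time is bounded by a known polynomial, with no assumption on how the concept is encoded. First, we construct small edits that make one given nonlinear probe useless for every concept. Next, we introduce NeutralMix, which combines such edits into an eraser that withstands probes trained afterwards. For every isotropic log-concave representation, it works from samples alone and reaches any fixed leakage and relative distortion in polynomial time. If the representation is a known $L$-Lipschitz image of a Gaussian, it erases a $k$-class concept with distortion arbitrarily close to $2(k-1)L^2$ in every dimension and preserves the distribution of the representation. This constant is optimal among erasers that preserve the distribution.

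## 1 Introduction

Learned representations often carry attributes that a downstream system should not use. Concept erasure edits a representation $X\in\mathbb R^d$ to remove such an attribute $Z$, without access to $Z$ at inference time. A predictor trained on the edited data should do no better than a constant, and the edit should be small.

Against linear predictors, LEACE (Belrose et al., 2023) meets both requirements. On whitened data it erases a $k$-class concept with mean squared distortion at most $k-1$, whereas discarding the representation costs $d$.

No comparable guarantee is available for nonlinear predictors. Adversarial training can defeat the probe used during training and still lose to a newly trained one (Elazar & Goldberg, 2018). Erasure with one kernel does not transfer to other kernels, and Ravfogel et al. (2022b) left nonlinear erasure as an open problem. Belrose et al. (2023, §7) conjectured that nondestructive erasure against a general nonlinear adversary is intractable without detailed knowledge of the data-generating process.

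We solve this problem for time-bounded adversaries and for learnable classes of probes. The central observation is that a single probe $f$ can be defeated without learning the concept. If the edited vector $Y$ makes $\mathbb E[f(Y)\mid X]$ constant, then $f(Y)$ is uncorrelated with every concept. Such edits are cheap, and a suitable mixture of them also defeats probes trained later.

Our **contributions** are the following:

- We give two ways to **neutralize a single probe**. Step-LEACE uses a model of the unlabeled data and has dimension-free distortion. Noise-Select uses no model.
- We **reduce erasure to agnostic learning**. Polynomially many calls to a learner for a class produce an eraser that guards against the whole class.
- We handle **arbitrary training algorithms**, with no learning guarantee. As a consequence, the conjectured intractability fails for time-bounded adversaries on isotropic log-concave data.
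- We prove a **matching lower bound** for distribution-preserving erasers, which already holds against threshold probes.

We make no claim about computationally unbounded adversaries.

## 2 Related Work

**Linear and nonlinear erasure.** RLACE (Ravfogel et al., 2022a) and LEACE guard against linear predictors. Nonlinear approaches include adversarial training (Edwards & Storkey, 2016), kernel methods (Ravfogel et al., 2022b; Akbari et al., 2026) and density matching (Saillenfest & Lemberger, 2025); see also Simai et al. (2026). Our guarantees cover arbitrary concepts and account for both samples and running time.

**Guarantees against all adversaries.** Rassouli & Gündüz (2017) and Basu Roy Chowdhury et al. (2025) study perfect erasure for a given joint distribution. Fair normalizing flows (Balunović et al., 2022) use class-conditional densities and the label at inference time. FARE (Jovanović et al., 2023) certifies encoders with finitely many outputs. We never estimate the distribution of $X$ given $Z$.

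**Concentration and localization.** Etesami et al. (2020) and Beigi et al. (2025) move a random point into a large set efficiently. For a Gaussian set of measure $q$, the latter pay squared distance $O(\log(1/q))$. Step-LEACE controls a conditional mean instead, and its distortion does not grow with the required accuracy. The idea of projecting Gaussian increments to hold a few expectations fixed comes from stochastic localization (Klartag, 2018; Eldan et al., 2022).

**Games solved with oracles.** Learning oracles have been used to enforce fairness of classifiers (Agarwal et al., 2018; Kearns et al., 2018) and to solve general games (Assos et al., 2023). Vadhan & Zheng (2013) give a min-max theorem for uniform adversaries. Our first reduction is online gradient descent (Zinkevich, 2003) with approximate projections, following Kakade et al. (2009). Our second uses the dyadic averaging argument of Drucker (2013) and Feige et al. (2017), with relative entropy as the potential.

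**Overall**, to our knowledge, no earlier method combines polynomial time, small distortion and protection against retrained nonlinear probes for arbitrary concepts.

## 3 Preliminaries

### 3.1 Erasers, probes and attackers

Let $X\in\mathbb R^d$ have law $\mu$ and finite second moment. Let $Z\in\{0,1\}^k$ be a one-hot label, with $k\ge2$ and $\pi=\mathbb EZ$. The dependence of $Z$ on $X$ is arbitrary.

An **eraser** is a randomized map $K:\mathbb R^d\to\mathbb R^d$. Its randomness is private and is drawn afresh for each input. We write $Y=K(X)$. A **probe** is a measurable map $f:\mathbb R^d\to[0,1]^k$. Distortion and advantage are
$$
\operatorname{dist}(K)=\mathbb E\|Y-X\|^2,\qquad
\operatorname{adv}(K,f)=\mathbb E\langle f(Y),Z-\pi\rangle=\sum_{z=1}^k\operatorname{Cov}(f_z(Y),Z_z).
$$
Both are linear under mixtures of erasers.

If $f$ is a classifier, its accuracy is at most $\max_z\pi_z+\operatorname{adv}(K,f)$. More generally, for a predictor $h$ and a loss in $[0,1]$, take $f_z=1-\operatorname{loss}(h(\cdot),z)$. Then $h$ improves on the best constant prediction by at most $\operatorname{adv}(K,f)$.

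**Definition 3.1 (Leakage).** For a class $\mathcal C$ of functions $\mathbb R^d\to[0,1]$ containing $0$,
$$\operatorname{Leak}_{\mathcal C}(K)=\sup_{f\in\mathcal C^k}\operatorname{adv}(K,f).$$

A **learner** for $\mathcal C$ under $\nu$, with error $\kappa$, receives independent examples $(Y,b)$ with $Y\sim\nu$ and arbitrary labels $b\in\{0,1\}$. It returns $h:\mathbb R^d\to[0,1]$, not necessarily in $\mathcal C$, whose excess error
$$\Big(\mathbb E|h(Y)-b|-\inf_{c\in\mathcal C}\mathbb E|c(Y)-b|\Big)_+$$
has expectation at most $\kappa$. This is agnostic learning under a fixed marginal.

An **attacker** is any randomized procedure that receives independent samples of $(K(X),Z)$ and returns a nonempty finite list of probes. Its **success** is the positive part of the largest advantage in the list. A **time-$t$ attacker** is a fixed finite program that stops within $t(d)$ steps and whose probes can be evaluated within $t(d)$ steps.

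Running times count real arithmetic operations and Gaussian or uniform draws. Logarithms are natural.

### 3.2 Affine erasure and concentration

The first result below explains the projection in Step-LEACE. The other two are used in our proofs.

**Theorem 3.2 (LEACE, standardized form; Belrose et al., 2023).** Let $\xi$ have mean zero and identity covariance. Let $C=\operatorname{Cov}(\xi,W)$ for a square-integrable vector $W$. Among affine maps whose output is uncorrelated with $W$, the projection $I-CC^+$ has the least distortion, namely $\operatorname{rank}C$.

**Theorem 3.3 (Gaussian smoothing; Cohen et al., 2019; Salman et al., 2019).** Let $g\sim N(0,I_d)$, and let $\Phi$ be the standard normal distribution function. If $A$ and its complement have positive Lebesgue measure, then $x\mapsto\sigma\Phi^{-1}(\mathbb P(x+\sigma g\in A))$ is 1-Lipschitz.

The **spread** $s(X)$ is the supremum of $\operatorname{Var}u(X)$ over 1-Lipschitz functions $u:\mathbb R^d\to\mathbb R$.

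**Theorem 3.4 (Klartag, 2023).** If $X$ is log-concave with identity covariance and $d\ge2$, then $s(X)\le C\log d$ for a universal constant $C$.

## 4 Theoretical Results

We begin with one known probe. We then pass to a learnable class and to an arbitrary attacker, and combine these steps into the main result. A lower bound on distortion closes the section. The algorithms are stated in Appendix A.

### 4.1 Neutralizing a single probe

The erasers built for different probes must have outputs that are comparable to one reference law $\nu$. We call $K$ **$(\nu,M)$-smooth** if it comes with a sampler that turns an example $(X,Z)$ into a pair $(\tilde Y,w)$ such that
$$
\tilde Y\sim\nu,\qquad 0\le w\le M,\qquad \mathbb E[w\,\varphi(\tilde Y,Z)]=\mathbb E\,\varphi(K(X),Z)\tag{1}
$$
for every bounded measurable $\varphi$. An eraser with $K(X)\sim\mu$ is $(\mu,1)$-smooth: take $\tilde Y=K(X)$ and $w=1$.

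**Definition 4.1 (Neutralizer).** An $(\eta,D,M)$-neutralizer with reference $\nu$ takes any probe $f$, and possibly fresh unlabeled data, and returns a $(\nu,M)$-smooth eraser $K_f$ with
$$\operatorname{dist}(K_f)\le D,\qquad \mathbb E\,\operatorname{adv}(K_f,f)_+\le\eta .$$
The expectation is over the data used to build $K_f$.

We say that $X$ has a **known generator** if $X=G(U)$ with $U\sim N(0,I_p)$, and we can evaluate $G$ and sample $U$ given $X$, each in one step. Gaussians and invertible normalizing flows are examples. The generator describes only the unlabeled distribution.

Step-LEACE splits $U$ into many small Gaussian increments. It applies LEACE to each increment, with the eventual output of the probe in the role of the concept. The removed directions are refilled with fresh noise.

**Theorem 4.2 (Step-LEACE).** Let $X$ have a known $L$-Lipschitz generator, and let $\eta,\delta\in(0,1)$. Algorithm 1 is an $(\eta,D,1)$-neutralizer with $K_f(X)\sim\mu$ and
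$$D=L^2\big(2(k-1)+\delta\big).$$
One application of $K_f$ uses $\operatorname{poly}(d,p,k,1/\eta,1/\delta)$ steps and evaluations of $f$. If $X$ is Gaussian with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (padded with zeros), one may take
$$D=2(\lambda_1+\dots+\lambda_{k-1})+\delta\lambda_1 .$$

See Appendix B.1 for the proof.

Without a generator, we draw several noisy copies of the input and choose among them at random. The probabilities are set so that the expected output of the probe is close to a fixed vector.

**Theorem 4.3 (Noise-Select).** Let $\eta\in(0,1)$, $\sigma>0$ and $q=(\eta/84)^k$. Suppose that $R$ satisfies
$$\mathbb P\big(|u(X)-\mathbb Eu(X)|>R\big)\le q\quad\text{for every 1-Lipschitz }u.\tag{2}$$
Algorithm 2 is an $(\eta,D,N)$-neutralizer with reference $\mu*N(0,\sigma^2I)$, where
$$N\le\operatorname{poly}(k/\eta)\,e^{8R^2/\sigma^2},\qquad D=\sigma^2(2d+4\log N).$$
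It uses $O(k/\eta^2)$ unlabeled samples. One application of $K_f$ uses $\operatorname{poly}(d,k,N,1/\eta)$ steps and evaluations of $f$.

See Appendix B.2 for the proof. By Chebyshev's inequality, (2) always holds with $R^2=s(X)/q$. An upper bound on the spread is therefore the only prior knowledge required.

### 4.2 Guarding against a learnable class

Neutralizing $f$ says nothing about other probes. NeutralMix maintains an averaged probe, neutralizes it, and uses the learner to move it toward the leakage that remains.

**Theorem 4.4 (NeutralMix).** Let $\varepsilon\in(0,1)$ and $T=\lceil16kM/\varepsilon^2\rceil$. Suppose that we have an $(\varepsilon/4,D,M)$-neutralizer with reference $\nu$, and a learner for $\mathcal C$ under $\nu$ with error $\varepsilon^2/(32kM)$. With $kT^2$ learner calls, Algorithm 3 returns a mixture $K$ of $T$ neutralizer outputs such that
$$\operatorname{dist}(K)\le D,\qquad\mathbb E\,\operatorname{Leak}_{\mathcal C}(K)\le\varepsilon .$$

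See Appendix B.3 for the proof. Distortion does not accumulate over the rounds, because only one eraser is applied to each input. Every neutralized probe is a convex combination of $0$ and learner outputs, so erasers do not call one another.

**On the learning assumption.** Empirical risk minimization is a learner for every class of finite VC dimension. With a known generator, the number of labeled examples is then polynomial in the VC dimension, $k$ and $1/\varepsilon$. The procedure is efficient whenever the learner is.

### 4.3 Guarding against an arbitrary attacker

Gradient descent on a neural network has no agnostic guarantee. The next theorem needs none.

**Theorem 4.5 (Dyadic NeutralMix).** Let $\varepsilon\in(0,1)$. Suppose that we have an $(\varepsilon/8,D,M)$-neutralizer and can run an attacker $\mathcal A$. With $(kM)^{O(1/\varepsilon^2)}$ runs of $\mathcal A$, Algorithm 4 returns a mixture $K$ of neutralizer outputs such that $\operatorname{dist}(K)\le D$ and a fresh run of $\mathcal A$ against $K$ has expected success at most $\varepsilon$.

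See Appendix B.4 for the proof. The expectation covers both training and the fresh attack. Taking $\mathcal A$ to run all short programs gives our main result.

**Corollary 4.6 (Nonlinear erasure in polynomial time).** Fix $k\ge 2$, $\varepsilon,\delta\in(0,1)$ and a polynomial $t$. In each setting below, a polynomial-time algorithm turns labeled samples into a polynomial-time eraser $K$. For every time-$t$ attacker and all sufficiently large $d$, the expected success against $K$ is at most $\varepsilon$, whatever the concept.

1. **Unknown distribution.** If $s(X)\le c\log d$ for a known constant $c$, then $\operatorname{dist}(K)\le\delta d$ for large $d$. This includes every isotropic log-concave $X$, whose total variance is $d$.
2. **Known generator.** If $X$ has a known $L$-Lipschitz generator with $p=\operatorname{poly}(d)$, then $K(X)\sim\mu$ and $\operatorname{dist}(K)\le L^2(2(k-1)+\delta)$.

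See Appendix B.5 for the proof.

**Scope of the result.** The time bound is chosen before the eraser, which may run longer than the attacker. This is the order of quantifiers used for pseudorandom generators by Nisan & Wigderson (1994). Corollary 4.6 does not cover an adversary holding a long secret key; compare the cryptographic argument that Belrose et al. give for their conjecture. The exponents in Corollary 4.6 are large and depend on the fixed parameters, particularly in part 1. With a known generator and a learner, Theorems 4.2 and 4.4 instead give a reduction that is polynomial in all parameters.

### 4.4 Optimality of the distortion

**Theorem 4.7 (Lower bound).** Let $u:\mathbb R^d\to\mathbb R^{k-1}$ be 1-Lipschitz and put $v=\sum_z\operatorname{Var}u_z(X)$. Let $\mathcal C$ consist of $0$ and the thresholds $\mathbf 1\{u_z>t\}$. For every $\delta>0$, there are a $k$-class concept and an $\varepsilon>0$ such that $\operatorname{Leak}_{\mathcal C}(K)\le\varepsilon$ implies
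$$\operatorname{dist}(K)\ge v-\delta .$$
If also $K(X)\sim\mu$, then $\operatorname{dist}(K)\ge2v-\delta$.

See Appendix B.6 for the proof. The case $k=2$ shows that small spread is necessary if every concept is to be erased cheaply.

**Relation to LEACE.** For Gaussian $X$, let $u$ be the top $k-1$ principal coordinates. Then $v=\lambda_1+\dots+\lambda_{k-1}$, so the distortion in Theorem 4.2 is optimal in the worst case among distribution-preserving erasers. It is within a factor of two of the worst-case optimum over all erasers, and we do not close that gap. On whitened Gaussian data, nonlinear erasure thus costs twice the worst case of LEACE. The same factor appears in the perception–distortion tradeoff (Blau & Michaeli, 2018).

## 5 Conclusion

A concept can be hidden from nonlinear attackers without modeling how it is encoded. It suffices to make individual probes constant in conditional mean and to mix the resulting edits. For isotropic log-concave data, samples alone give arbitrarily small relative distortion. A generator for the unlabeled data gives dimension-free distortion. We leave open whether samples alone can give dimension-free distortion, and whether Theorem 4.5 can be made polynomial in $1/\varepsilon$.

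## Impact Statement

These results may help limit the use of sensitive attributes. The guarantees are averages over the data distribution and concern one release of each input. They do not protect against side information or repeated releases, and should not be read as guarantees of individual privacy.

## A Algorithms

Throughout, $r=k-1$ and $\bar f=(f_1-f_k,\dots,f_r-f_k)\in[-1,1]^r$.

**Algorithm 1 (Step-LEACE).** Put $\psi=\bar f\circ G$ and
$$\tau=\frac{\delta}{2p},\quad n=\Big\lceil\frac{4r}{\tau^2\eta^2}\Big\rceil,\quad m=\Big\lceil\frac{4pr}{\tau\eta^2}\Big\rceil,\quad\Delta=\frac{1-\tau}{n},\quad t_j=1-(j-1)\Delta .$$
On input $X$:

1. Sample $U$ given $X$. Sample standard Gaussians $\xi_1,\dots,\xi_n,\xi_*\in\mathbb R^p$, independent before conditioning, conditioned on $\sqrt\Delta\sum_j\xi_j+\sqrt\tau\,\xi_*=U$. Set $V_0=0$.
2. For $j=1,\dots,n$, draw fresh standard Gaussians $g_{j1},\dots,g_{jm},\xi_j'$. With $\psi_j(g)=\psi(V_{j-1}+\sqrt{t_j}\,g)$, set
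$$\hat C_j=\frac1m\sum_i g_{ji}\psi_j(g_{ji})^\top,\qquad Q_j=\hat C_j\hat C_j^+,$$
$$\zeta_j=(I-Q_j)\xi_j+Q_j\xi_j',\qquad V_j=V_{j-1}+\sqrt\Delta\,\zeta_j .$$
3. Draw a fresh standard Gaussian $\xi_*'$. Set $V=V_n+\sqrt\tau\,\xi_*'$ and return $G(V)$.

**Algorithm 2 (Noise-Select).** Put
$$\gamma=\eta/14,\qquad b=\sqrt{2\log(6/\gamma)}+2R/\sigma,\qquad N=\lceil\log(1/q)/\Phi(-b)\rceil .$$
Store the average $\hat a$ of $\bar f$ over $\lceil k/\gamma^2\rceil$ fresh samples of $X+\sigma g$. On input $X$:

1. Draw $y_i=X+\sigma g_i$ for $i=1,\dots,N$, with independent standard Gaussians $g_i$.
2. Find a probability vector $\omega$ minimizing $\|\sum_i\omega_i\bar f(y_i)-\hat a\|_\infty$ to additive accuracy $\gamma$. After rounding the data, this is a rational linear program.
3. Return $y_i$ with probability $\omega_i$.

**Algorithm 3 (NeutralMix).** Put $\alpha=\varepsilon/(4M)$ and $F_1=0$. For $t=1,\dots,T$:

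1. Let $K_t$ be the neutralizer's output for $F_t$. Set $F_{t,1}=F_t$.
2. For $i=1,\dots,T$, generate training examples as follows. Draw $(X,Z)$ and an independent copy $Z'$ of $Z$. Obtain $(\tilde Y,w)$ from the sampler of $K_t$, and form
$$S=F_t(\tilde Y)-F_{t,i}(\tilde Y)+\alpha w(Z-Z')\in[-2,2]^k .$$
For each $z$, run the learner on examples $(\tilde Y,b_z)$ with $b_z\sim\operatorname{Bernoulli}(1/2+S_z/4)$. Collect the $k$ hypotheses into a probe $h_{t,i}$, and set $F_{t,i+1}=F_{t,i}+(h_{t,i}-F_{t,i})/T$.
3. Set $F_{t+1}=\frac1T\sum_{i=1}^TF_{t,i}$.

Return the uniform mixture of $K_1,\dots,K_T$.

**Algorithm 4 (Dyadic NeutralMix).** Put $J=\lceil32\log(kM)/\varepsilon^2\rceil$ and $\mathcal C_1=\{0\}$. Split $\{1,\dots,2^J\}$ repeatedly into halves, so that level $j$ has $2^j$ intervals. Write $K_I$ for the uniform mixture of the $K_t$ with $t\in I$. For $t=1,\dots,2^J$:

1. Obtain $K_t$ from Algorithm 3 for the finite class $\mathcal C_t$ with target $\varepsilon/2$. Use empirical risk minimization as the learner.
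2. If $t<2^J$, exactly one left half $I$ ends at $t$. Run $\mathcal A$ against $K_I$. Form $\mathcal C_{t+1}$ by adding all coordinates of the returned probes to $\mathcal C_t$.

Choose a uniform level $j\in\{0,\dots,J-1\}$ and a uniform interval at that level. Return $K_I$, where $I$ is its left half.

## B Proofs of the theorems

We use one identity for both neutralizers. The vector $Z-\pi$ has mean zero, and its coordinates sum to zero. Also, $Y$ and $Z$ are independent given $X$. Hence, for any constant $a\in\mathbb R^r$ and $e(X)=\mathbb E[\bar f(Y)\mid X]-a$,
$$\operatorname{adv}(K,f)=\mathbb E\sum_{z\le r}e_z(X)(Z_z-\pi_z).$$
Since $\mathbb E\|Z-\pi\|^2\le1$ and $\|Z-\pi\|_1\le2$, it follows that
$$|\operatorname{adv}(K,f)|\le\min\Big\{\big(\mathbb E\|e(X)\|^2\big)^{1/2},\ 2\,\mathbb E\|e(X)\|_\infty\Big\}.\tag{3}$$

### B.1 Proof of Thm. 4.2 (Step-LEACE)

We verify the output law, the distortion and the advantage in turn. The running time is immediate from the choice of $n$ and $m$.

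**Output law.** Since $U\sim N(0,I)$, the vectors $\xi_j,\xi_*,\xi'_j,\xi'_*,g_{ji}$ are unconditionally independent standard Gaussians. Let $\mathcal F_j$ be generated by $\xi_l$, $\xi'_l$ and $(g_{li})_i$ for $l\le j$.

Given $\mathcal F_{j-1}$ and $(g_{ji})_i$, the matrix $Q_j$ is a fixed orthogonal projection of rank at most $r$. Under this conditioning $\zeta_j\sim N(0,I)$. The $\zeta_j$ are therefore independent standard Gaussians. Thus $V\sim N(0,I)$ and $G(V)\sim\mu$.

**Distortion.** We have
$$U-V=\sqrt\Delta\sum_jQ_j(\xi_j-\xi_j')+\sqrt\tau(\xi_*-\xi_*'),$$
which is a sum of martingale differences. For $B\succeq0$, Ky Fan's inequality gives
$$\mathbb E(U-V)^\top B(U-V)=2\Delta\sum_j\mathbb E\operatorname{tr}(BQ_j)+2\tau\operatorname{tr}B\le2\sum_{i\le r}\lambda_i(B)+\delta\lambda_1(B).$$
The choice $B=I$ and the Lipschitz bound give the first value of $D$. For $X\sim N(x_0,\Sigma)$, take $G(u)=x_0+\Sigma^{1/2}u$ and $B=\Sigma$.

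**Advantage.** Define
$$a_j=\mathbb E_g\,\psi\big(V_j+\sqrt{1-j\Delta}\,g\big),\qquad C_j=\mathbb E_g[g\,\psi_j(g)^\top],\qquad\rho_j^2=\frac{\Delta}{t_j}\le\frac1{n\tau}.$$
The vector $a_0$ is constant, and $\mathbb E[\bar f(Y)\mid X]=\mathbb E[a_n\mid X]$. Moreover,
$$a_{j-1}=\mathbb E_g\psi_j(g),\qquad a_j=\mathbb E_g\,\psi_j\Big(\rho_j\zeta_j+\sqrt{1-\rho_j^2}\,g\Big).$$
The second expression applies the Ornstein–Uhlenbeck operator to $\psi_j$. This operator multiplies the Hermite component of degree $l$ by $\rho_j^l$. Since $\|\psi_j\|^2\le r$ pointwise,
$$a_j-a_{j-1}=\rho_jC_j^\top\zeta_j+E_j,\qquad\mathbb E[E_j\mid\mathcal F_{j-1}]=0,\qquad\mathbb E\|E_j\|^2\le r\rho_j^4 .$$
Using $\hat C_j^\top(I-Q_j)=0$ and summing over $j$, we obtain
$$a_n-a_0=\sum_j\rho_jC_j^\top Q_j\xi_j'+\sum_j\rho_j(C_j-\hat C_j)^\top(I-Q_j)\xi_j+\sum_jE_j .$$

- The first sum has conditional mean zero given $X$, because $\xi'_j$ is independent of $(X,C_j,Q_j)$.
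- The second is a sum of martingale differences. As $\mathbb E\|C_j-\hat C_j\|_F^2\le pr/m$, its second moment is at most $pr/(m\tau)\le\eta^2/4$.
- The third is also a sum of martingale differences. Its second moment is at most $r/(n\tau^2)\le\eta^2/4$.

Conditional expectation contracts $L^2$. Hence $\mathbb E[\bar f(Y)\mid X]-a_0$ has $L^2$ norm at most $\eta$, and (3) completes the proof. ∎

### B.2 Proof of Thm. 4.3 (Noise-Select)

Let $\nu=\mu*N(0,\sigma^2I)$ and $a=\mathbb E_\nu\bar f$. Note that $q=(\gamma/6)^k$.

**Smoothness and distortion.** Run steps 1 and 2, choose an index $i$ uniformly, and set $\tilde Y=y_i$ and $w=N\omega_i$. This satisfies (1) with $M=N$.

Since $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, Jensen's inequality gives
$$\operatorname{dist}(K_f)\le\sigma^2\,\mathbb E\max_i\|g_i\|^2\le4\sigma^2\log(N2^{d/2})\le\sigma^2(2d+4\log N).$$
The bound on $N$ follows from $\Phi(-b)\ge e^{-b^2-1}/\sqrt{2\pi}$ and $b^2\le4\log(6/\gamma)+8R^2/\sigma^2$.

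**One direction.** Fix $\theta$ with $\|\theta\|_1\le1$, and let
$$A_\theta=\{y:\langle\theta,\bar f(y)-a\rangle\ge-\gamma\}.$$
The function $\langle\theta,\bar f-a\rangle$ is at most $2$ and has mean zero under $\nu$. Therefore $\nu(A_\theta)\ge\gamma/(2+\gamma)\ge\gamma/3$. Put $P(x)=\mathbb P(x+\sigma g\in A_\theta)$. Then $\mathbb EP(X)\ge\gamma/3$, so
$$\mathbb P\big(P(X)\ge\gamma/6\big)\ge\gamma/6>q .$$

We claim that $P(X)\ge\Phi(-b)$ with probability at least $1-q$. This is clear if $P\equiv1$. Otherwise $u=\sigma\Phi^{-1}\circ P$ is 1-Lipschitz by Theorem 3.3. By (2) and the last display, some point $x$ has both $P(x)\ge\gamma/6$ and $|u(x)-\mathbb Eu(X)|\le R$. A second use of (2) shows that, with probability at least $1-q$,
$$u(X)\ge\sigma\Phi^{-1}(\gamma/6)-2R\ge-\sigma b .$$
This proves the claim. Consequently, all $N$ candidates miss $A_\theta$ with probability at most $q+e^{-N\Phi(-b)}\le2q$.

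**All directions.** Take a $\gamma$-net of the $\ell_1$ unit ball of $\mathbb R^r$, in the $\ell_1$ metric, with at most $(3/\gamma)^r$ points. Except with probability $2q(3/\gamma)^r\le\gamma$, the set $A_\theta$ contains a candidate for every net point $\theta$.

On this event, every $\theta$ in the ball has $\max_i\langle\theta,\bar f(y_i)-a\rangle\ge-3\gamma$. The minimax theorem then gives
$$\min_\omega\Big\|a-\sum_i\omega_i\bar f(y_i)\Big\|_\infty=\max_{\|\theta\|_1\le1}\min_i\langle\theta,a-\bar f(y_i)\rangle\le3\gamma .$$
The left side never exceeds $2$, so its expectation is at most $5\gamma$.

Finally, $\mathbb E\|\hat a-a\|_\infty\le\gamma$, and the optimization error is at most $\gamma$. The chosen weights thus satisfy $\mathbb E\|\sum_i\omega_i\bar f(y_i)-\hat a\|_\infty\le7\gamma$. Apply (3) with the constant $\hat a$, use Jensen's inequality, and average over $\hat a$. This gives $\mathbb E|\operatorname{adv}(K_f,f)|\le14\gamma=\eta$. ∎

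### B.3 Proof of Thm. 4.4 (NeutralMix)

The distortion bound passes to mixtures. To bound leakage we work in $L^2(\nu;\mathbb R^k)$, where any two probes are at squared distance at most $k$.

**Advantage as an inner product.** Using the sampler of $K_t$, define $\ell_t(y)=\mathbb E[w(Z-\pi)\mid\tilde Y=y]$. By (1),
$$\operatorname{adv}(K_t,f)=\langle\ell_t,f\rangle,\qquad\|\ell_t\|^2\le M\,\mathbb E\big[w\|Z-\pi\|^2\big]\le M .$$
Let $P_t=F_t+\alpha\ell_t$. The algorithm never evaluates this function.

**What the learner provides.** In step $(t,i)$ we have $\mathbb E[S\mid\tilde Y]=(P_t-F_{t,i})(\tilde Y)$. For any $c:\mathbb R^d\to[0,1]$,
$$\mathbb E|c(\tilde Y)-b_z|=\mathbb Eb_z-\tfrac12\,\mathbb E[c(\tilde Y)S_z].$$
Let $e_{t,i}\ge0$ be twice the sum of the $k$ excess errors. Then, simultaneously for all $f\in\mathcal C^k$,
$$\langle P_t-F_{t,i},f\rangle\le\langle P_t-F_{t,i},h_{t,i}\rangle+e_{t,i}.\tag{4}$$
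The examples are fresh, so $\mathbb Ee_{t,i}\le2k\cdot\varepsilon^2/(32kM)=\alpha\varepsilon/4$.

**The inner loop.** Expanding the update gives
$$\|P_t-F_{t,i+1}\|^2\le\|P_t-F_{t,i}\|^2-\frac2T\langle P_t-F_{t,i},h_{t,i}-F_{t,i}\rangle+\frac k{T^2}.$$
Since $\|P_t-F_{t,1}\|^2\le\alpha^2M$, summing over $i$ yields
$$\frac2T\sum_i\langle P_t-F_{t,i},h_{t,i}-F_{t,i}\rangle\le\alpha^2M+\frac kT.\tag{5}$$
For every $f$, expanding $\|P_t-f\|^2$ around $F_{t,i}$ shows that
$$\|F_{t,i}-f\|^2\le\|P_t-f\|^2+2\langle P_t-F_{t,i},f-F_{t,i}\rangle .$$
Average this over $i$ and use convexity, (4) and (5). With $\bar e_t=\frac1T\sum_ie_{t,i}$, every $f\in\mathcal C^k$ satisfies
$$\|F_{t+1}-f\|^2\le\|P_t-f\|^2+\alpha^2M+\frac kT+2\bar e_t .$$

**The outer loop.** We also have
$$\|P_t-f\|^2\le\|F_t-f\|^2+2\alpha\langle\ell_t,F_t-f\rangle+\alpha^2M .$$
Combine the last two inequalities, sum over $t$, and divide by $2\alpha T$:
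$$\operatorname{adv}(K,f)\le\frac1T\sum_t\operatorname{adv}(K_t,F_t)+\alpha M+\frac{k}{\alpha T}+\frac1{\alpha T}\sum_t\bar e_t .$$
The right side does not depend on $f$, and each of its four terms has expectation at most $\varepsilon/4$. ∎

### B.4 Proof of Thm. 4.5 (Dyadic NeutralMix)

The proof has two steps:

1. Adjacent halves produce almost the same labeled distribution on average.
2. A probe trained on a left half is guarded against throughout the right half.

**Step 1.** Condition on all the erasers. Let $\Pi_I$ be the law of $(K_I(X),Z)$, and let $\Pi_0$ be the product of $\nu$ and the uniform law on labels. By (1), $\Pi_I\le kM\,\Pi_0$.

Let $H_j$ be the average of $\operatorname{KL}(\Pi_I\|\Pi_0)$ over the intervals at level $j$. Then $0\le H_j\le\log(kM)$. For the two halves $I,I'$ of an interval, put $\bar\Pi=(\Pi_I+\Pi_{I'})/2$. We have
$$
\begin{aligned}
\tfrac12\operatorname{KL}(\Pi_I\|\Pi_0)+\tfrac12\operatorname{KL}(\Pi_{I'}\|\Pi_0)-\operatorname{KL}(\bar\Pi\|\Pi_0)
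&=\tfrac12\operatorname{KL}(\Pi_I\|\bar\Pi)+\tfrac12\operatorname{KL}(\Pi_{I'}\|\bar\Pi)\\
&\ge\tfrac12\operatorname{TV}(\Pi_I,\Pi_{I'})^2,
\end{aligned}
$$
by Pinsker's inequality. Averaged over level $j$, the left side equals $H_{j+1}-H_j$. These differences telescope. For the randomly chosen interval we therefore get
$$\mathbb E\operatorname{TV}(\Pi_I,\Pi_{I'})\le\sqrt{2\log(kM)/J}\le\varepsilon/4 .\tag{6}$$

**Step 2.** Let $f$ be any probe returned by the training run against the left half $I$. For every $t\in I'$, we have $f\in\mathcal C_t^k$. The integrand $\langle f(y),z-\pi\rangle$ lies in $[-1,1]$, so
$$\operatorname{adv}(K_I,f)\le\frac1{|I'|}\sum_{t\in I'}\operatorname{Leak}_{\mathcal C_t}(K_t)+2\operatorname{TV}(\Pi_I,\Pi_{I'}).$$
The right side is nonnegative and does not depend on $f$. It therefore bounds the success of that run. The interval is chosen independently of training, so Theorem 4.4 and (6) bound its expectation by $\varepsilon/2+\varepsilon/2$.

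Each $K_I$ is fixed before it is attacked, and the attack uses fresh samples and randomness. Given $K_I$, a new run has the same distribution as the training run. Its expected success is thus also at most $\varepsilon$. The distortion bound passes to mixtures, and the number of runs is $2^J-1=(kM)^{O(1/\varepsilon^2)}$. ∎

### B.5 Proof of Cor. 4.6 (polynomial time)

Let $\mathcal A$ run every program of at most $\log_2d$ bits for $t(d)$ steps on fresh samples. It returns the zero probe together with all resulting probes. The evaluation of each probe is cut off after $t(d)$ steps, and missing or invalid values are replaced by $0$.

This attacker runs in polynomial time. For large $d$, its list includes the output of any given time-$t$ attacker. We apply Theorem 4.5 to it, with $\eta=\varepsilon/8$.

For part 1, use Theorem 4.3 with $\sigma^2=\delta/4$ and $R^2=c\log(d)/q$. Since $q$ and $\sigma$ are constants, $M=N=\operatorname{poly}(d)$. Also $D=\delta d/2+O(\log d)$, which is at most $\delta d$ for large $d$. Theorem 3.4 covers the log-concave case. For part 2, use Theorem 4.2, where $M=1$.

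In both cases $2^J$ and the sizes of the classes $\mathcal C_t$ are polynomial in $d$. Empirical risk minimization over $\mathcal C_t$ attains error $\kappa$ from $O(\log(2|\mathcal C_t|)/\kappa^2)$ examples, so it runs in polynomial time. Each coordinate of a neutralized probe is a convex combination of polynomially many functions in $\mathcal C_t$, and each of these takes polynomial time to evaluate. Training and applying the eraser therefore take polynomial time. ∎

### B.6 Proof of Thm. 4.7 (lower bound)

Let $A_z$ and $A'_z$ be $u_z(X)$ and $u_z(Y)$ clipped to $[-B,B]$. Choose $B$ so large that $\sum_z\operatorname{Var}A_z\ge v-\delta/4$. Define the concept by
$$\mathbb P(Z_z=1\mid X)=\frac1k+\frac{A_z-\mathbb EA_z}{2Bk^2}\qquad(z<k),$$
and give the remaining probability to class $k$. Each perturbation is at most $1/k^2$ in absolute value, so these are valid probabilities.

Suppose that $\operatorname{Leak}_{\mathcal C}(K)\le\varepsilon$. For every $z<k$ and every $t$,
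$$\operatorname{Cov}\big(\mathbf 1\{u_z(Y)>t\},A_z\big)=2Bk^2\operatorname{Cov}\big(\mathbf 1\{u_z(Y)>t\},Z_z\big)\le2Bk^2\varepsilon .$$
Integrating over $t\in[-B,B]$ gives $\operatorname{Cov}(A'_z,A_z)\le4B^2k^2\varepsilon$. Both $u$ and clipping are 1-Lipschitz, so
$$\operatorname{dist}(K)\ge\sum_z\operatorname{Var}(A_z-A_z')\ge\sum_z\operatorname{Var}A_z+\sum_z\operatorname{Var}A_z'-8B^2k^3\varepsilon .$$
Take $\varepsilon=\delta/(16B^2k^3)$. Dropping the second sum gives $\operatorname{dist}(K)\ge v-\delta$. If $Y\sim\mu$, the two sums are equal, which gives $\operatorname{dist}(K)\ge2v-\delta$. ∎
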